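Claude

*Autonomous unpublished manuscript*

TECH REPORT

# The Power and the Limitations of Test Orderings for Identification by Enumeration Characterized by Antimatroids and by Cardinal Invariants of the Continuum

## Foreword

Jantke, Drefahl and Arnold [JDA 2018] present a class of recursive functions that cannot be learned consistently on all orderings of the data. On the standard ordering, it is learnable by enumeration with two changes of the space of hypotheses. This report determines how far that separation can be pushed in two directions.

First, let $X_1,\dots,X_r$ and $Z$ be recursive orderings. Consistent learnability on each $X_i$ implies consistent learnability on $Z$ exactly if almost every initial segment of $Z$, read as a set, is a union of initial segments of the $X_i$. Otherwise there is a counterexample that needs no change of the space.

Second, we ask how many orderings are needed so that learnability by enumeration on each of them implies consistent learnability on all orderings. The orderings need not be recursive, each may have its own learner, and the spaces may contain partial functions. If the space must not change, the answer is the cardinal $\mathrm{cov}^*(\mathcal{ED}_{fin})$. If at least one change is allowed, it is $\mathrm{non}(\mathcal M)$, the least size of a non-meager set of reals. So countably many orderings never suffice, and ZFC, if consistent, does not decide whether $\aleph_1$ many do.

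> *Program testing can be used to show the presence of bugs, but never to show their absence!*
> [Edsger W. Dijkstra, "Notes on Structured Programming", 1970]

## 1 Introduction

A learning system rarely controls the order of its observations. For learning total functions in the limit, this does no harm, because the learner can wait for missing data. A consistent learner cannot wait. Each of its hypotheses has to reproduce everything seen so far. Consistent learning on the standard ordering is indeed more powerful than consistent learning on arbitrary orderings [JB 1981].

In [JDA 2018], consistent learning is carried out by Gold's identification by enumeration [Gol 1967]. The spaces of hypotheses are generated on demand and may contain partial functions. The main benchmark of that report, in its section 7.2, yields

$$NUM^2_{part}\setminus CONS^{arb}\neq\emptyset .$$

Learning succeeds on the standard ordering $X_0$. The diagonalization uses an ordering $X^\Delta$ that reverses consecutive triples.

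Two questions suggest themselves. Which orderings may play the roles of $X_0$ and $X^\Delta$? And on how many orderings can one make learning succeed while keeping the class outside of $CONS^{arb}$?

## 2 Characteristics of the Contribution

Theorem 1 answers the first question for recursive orderings and, more generally, for certain decidable families of orderings called protocols. The answer is combinatorial. For periodic reorderings of blocks, the resulting learning types correspond one-to-one to antimatroids.

Theorem 2 answers the second question. Any set of fewer than $\mathrm{non}(\mathcal M)$ orderings may take the place of $X_0$, at the price of one change of the space. Any set of fewer than $\mathrm{cov}^*(\mathcal{ED}_{fin})$ orderings may do so without any change. Both bounds are optimal.

Sections 3 and 4 contain the concepts and the precise statements. Section 5 constructs the benchmarks, section 6 proves that they cannot be improved, and section 7 draws consequences.

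## 3 Concepts of Inductive Inference

### 3.1 Notions and Notations

Let $\varphi$ be a Gödel numbering of the partial recursive functions. A *class* is a set of total recursive functions. Intervals such as $[0,n)$ consist of natural numbers, and "almost all" means "all but finitely many".

An *ordering* is a sequence $X=X(0),X(1),\dots$ of natural numbers in which every number occurs. It need not be recursive. For a finite sequence $\sigma$ of arguments, $\mathrm{set}(\sigma)$ is the set of its members, and $f_\sigma$ is the corresponding sequence of pairs $(x,f(x))$. We write $\sqsubseteq$ for the prefix relation and $\circ$ for concatenation. The sets $\mathrm{set}(\sigma)$ for finite $\sigma\sqsubseteq X$ are the *stages* of $X$.

Let $\eta$ be a partial function and $D$ a finite set.

- $\eta$ *covers* $f$ on $D$ if $\eta(x)=f(x)$ for all $x\in D$.
- $\eta$ *contradicts* $f$ on $D$ if $\eta(x)$ is defined and different from $f(x)$ for some $x\in D$.

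For $D=\mathrm{set}(\sigma)$, we also say that $\eta$ covers or contradicts the data $f_\sigma$. A partial function may do neither.

For a finite function $t$, the *padded table* $g_t$ equals $t$ on the domain of $t$ and equals 1 elsewhere. A learner *returns the table* if it outputs a program for the padded table of its data.

The *amalgam* $\mathrm{am}(d_1,\dots,d_r)$ is the program that runs $d_1,\dots,d_r$ in parallel and outputs the first result. Its domain is the union of their domains. If all $d_i$ compute $f$, so does the amalgam.

### 3.2 Conventional Concepts

A partial recursive learner $\mathcal L$ learns $C$ *consistently on $X$* if two conditions hold for every $f\in C$.

1. For every nonempty finite $\sigma\sqsubseteq X$, the hypothesis $\mathcal L(f_\sigma)$ is defined and $\varphi_{\mathcal L(f_\sigma)}$ covers $f_\sigma$.
2. These hypotheses converge.

The limit is then necessarily a program for $f$.

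For a set $\mathcal Y$ of orderings, $CONS[\mathcal Y]$ contains the classes that a single learner learns consistently on all $X\in\mathcal Y$. We write $CONS[X]$ for $CONS[\{X\}]$. Thus $CONS=CONS[X_0]$, and $CONS^{arb}$ is obtained when $\mathcal Y$ contains all orderings.

### 3.3 Generalized Dynamic Identification by Enumeration

A *space* is a total recursive function $h$. Its *entries* are $\varphi_{h(0)},\varphi_{h(1)},\dots$. We call $h$ *operable* on given data if some entry does not contradict the data and the first such entry covers them. This restates conditions iv and v in section 6 of [JDA 2018]. In an operable space, the first covering entry can be found effectively.

A partial recursive *generator* $\gamma$ works for $C$ on $X$ if two conditions hold for every $f\in C$.

1. For every finite $\sigma\sqsubseteq X$, the value $\gamma(f_\sigma)$ is a program of a space. For nonempty $\sigma$, this space is operable on $f_\sigma$.
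2. These values converge, and $f$ is an entry of the final space.

$NUM^*_{part}[\mathcal Y]$ contains the classes for which a single generator works on all $X\in\mathcal Y$. For $NUM^k_{part}[\mathcal Y]$, the generator may use at most $k$ new spaces per learning process, beyond the default that it outputs on the empty sequence. For $k=0$ there is one fixed space $h$, and we say that *$h$ works for $C$ on $X$*.

One could instead count switches, or count the new spaces over the whole class. Our results hold under each of these conventions. The meaning of $k=0$ is always the same, and our only non-constant benchmark generator switches once between two fixed spaces.

For all $k$,
$$NUM^k_{part}[\mathcal Y]\subseteq NUM^*_{part}[\mathcal Y]=CONS[\mathcal Y].$$
The reason is the one given in [JDA 2018]. Identification by enumeration is consistent, and each hypothesis of a consistent learner can be turned into a space that lists only this hypothesis.

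## 4 Protocols and Test Suites

### 4.1 Protocols

Let $\mathcal S$ be a decidable family of finite sets, called *states*. For states $A$ and $B$, write $A\to B$ if $B$ arises from $A$ by adding zero or more elements one at a time, all intermediate sets being states. We call $\mathcal S$ a *protocol* if it meets two requirements.

**(P1)** The empty set is a state, $\emptyset\to A$ for every state $A$, and every finite set is contained in a state.

**(P2)** For every state $A$ there is a bound $n$ with the following property. For every state $B$, some state $B'$ satisfies $A\to B'$ and $B\subseteq B'\subseteq B\cup[0,n)$.

Intuitively, (P2) says that the past puts no lasting restriction on the future. In particular, $A\to B$ for all states $B\supseteq[0,n)$. A family that satisfies (P1) and is closed under union also satisfies (P2), with $B'=A\cup B$.

A finite or infinite sequence is *admissible* if all its finite prefixes list states. A *path* is a nonempty admissible finite sequence without repetitions. By (P1) and (P2), every path extends to a path that includes any given interval $[0,n)$. Hence it extends to an admissible ordering without repetitions.

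The notations $CONS[\mathcal S]$ and $NUM^k_{part}[\mathcal S]$ refer to the set of admissible orderings.

**Theorem 1.** *Let $\mathcal S_1,\dots,\mathcal S_r$ and $\mathcal T$ be protocols, where $r\ge1$, and let $k\in\mathbb N\cup\{*\}$. The following are equivalent.*

*(a) $\bigcap_{i=1}^r NUM^k_{part}[\mathcal S_i]\subseteq CONS[\mathcal T]$.*

*(b) For some $n$, every state of $\mathcal T$ that includes $[0,n)$ is a union of members of $\mathcal S_1\cup\dots\cup\mathcal S_r$.*

*If (b) fails, there are a class $C$, a space $h$ and a recursive $\mathcal T$-admissible ordering $Z$ such that $h$ works for $C$ on every ordering admissible for some $\mathcal S_i$, but $C\notin CONS[Z]$.*

### 4.2 Test Suites

For $k\in\mathbb N\cup\{*\}$, call a set $\mathcal Y$ of orderings a *$k$-test suite* if

$$\bigcap_{X\in\mathcal Y}NUM^k_{part}[X]\ \subseteq\ CONS^{arb}.$$

On the left, the generator may depend on $X$. Let $\tau_k$ be the least cardinality of a $k$-test suite. The existence of test suites is part of Theorem 2.

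Two cardinals from set theory are needed. The first, $\mathrm{non}(\mathcal M)$, is the least size of a non-meager subset of the Baire space $\mathbb N^{\mathbb N}$. We use the following result of Bartoszyński [Bar 1987]; see also [BJ 1995], section 2.4.

**Fact.** If $U\subseteq\mathbb N^{\mathbb N}$ and $|U|<\mathrm{non}(\mathcal M)$, then some $y\in\mathbb N^{\mathbb N}$ agrees with each $u\in U$ at only finitely many places.

A *selector* is a function $u:\mathbb N\to\mathbb N$ with $u(n)\le n$ for all $n$. A *partial selector* is the restriction of a selector to an infinite set. The second cardinal, $\mathrm{cov}^*(\mathcal{ED}_{fin})$, is the least size of a set $U$ of selectors such that every partial selector agrees with some $u\in U$ at infinitely many places. It is studied in [HMM 2010]; see Appendix A.

**Theorem 2.** *It holds $\tau_0=\mathrm{cov}^*(\mathcal{ED}_{fin})$. For all $k\ge1$ and for $k=*$, it holds $\tau_k=\mathrm{non}(\mathcal M)$.*

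Clearly, $\tau_1\le\tau_2\le\dots\le\tau_*$. It therefore suffices to prove both bounds for $\tau_0$, the lower bound for $\tau_1$, and the upper bound for $\tau_*$.

## 5 Benchmarking

### 5.1 Benchmark Classes

Every benchmark consists of padded tables and of total members of some uniformly partial recursive sequence $\psi_0,\psi_1,\dots$. The function $\psi_e$ takes only the values $4e$ and $4e+2$. A function has *tag* $e$ if all its values lie in $\{1,4e,4e+2\}$.

The first lemma is the classical argument against consistent learners.

**Lemma 1.** *Let $\sigma\sqsubseteq\sigma'$. Let $g^0$ and $g^1$ agree on $\mathrm{set}(\sigma)$, but not on $\mathrm{set}(\sigma')$. Suppose that $\mathcal L$ is defined on $g^0_\sigma$ and returns covering hypotheses on $g^0_{\sigma'}$ and $g^1_{\sigma'}$. Then $\mathcal L(g^b_{\sigma'})\ne\mathcal L(g^b_\sigma)$ for some $b\in\{0,1\}$.*

*Proof.* The two covering hypotheses differ, whereas $g^0_\sigma=g^1_\sigma$. ∎

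**Lemma 2.** *Let $h$ list padded tables and some of the $\psi_d$. Let $f$ be a total entry of $h$ with tag $e$, and let $D$ be finite. Suppose that*

*(i) every listed $\psi_d$ with $d\neq e$ is defined somewhere on $D$, and*

*(ii) $\psi_e$, if listed, covers or contradicts $f$ on $D$.*

*Then $h$ is operable on the data of $f$ on $D$.*

*Proof.* By (i) and the tags, every listed $\psi_d$ with $d\ne e$ contradicts the data. Padded tables are total. So every entry covers or contradicts the data, and the entry $f$ covers them. ∎

### 5.2 Benchmarking Protocols

**Proof of Theorem 1, the case that (b) fails**

Put $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_r$ and $D_{-1}=\emptyset$. For $j=0,1,\dots$, search for a state $D_j$ of $\mathcal T$ and a point $z_j\in D_j\setminus D_{j-1}$ such that

- $D_{j-1}\to D_j$ in $\mathcal T$, and $j\in D_j$;
- no $B\in\mathcal S$ satisfies $z_j\in B\subseteq D_j$.

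These conditions are decidable. To see that the search succeeds, choose $n>j$ above the bound (P2) for $D_{j-1}$ in $\mathcal T$. Choose it so large that $[0,n)$ includes a member of $\mathcal S$ that includes $D_{j-1}$. As (b) fails, some $\mathcal T$-state $D\supseteq[0,n)$ has a point $z$ that lies in no member of $\mathcal S$ inside $D$. By the choice of $n$, we have $z\notin D_{j-1}$ and $D_{j-1}\to D$.

We obtain a recursive $\mathcal T$-admissible ordering $Z$ with prefixes $\zeta_0\sqsubseteq\zeta_1\sqsubseteq\dots$ such that $\mathrm{set}(\zeta_j)=D_j$. The set $H=\{z_0,z_1,\dots\}$ is decidable, since $x\in H$ exactly if $x\in\{z_0,\dots,z_x\}$. It has the following property.

**(K)** If $B\in\mathcal S$ and $B\not\subseteq D_j$, where $j\ge-1$, then $B$ has a point outside of $D_j\cup H$.

Indeed, take the least $l$ with $B\subseteq D_l$. Then $l>j$, and $B$ meets $D_l\setminus D_{l-1}$. The only point of $H$ in this difference is $z_l$, and $z_l\notin B$.

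*The class.* Let $\psi_e(x)=4e$ for $x\notin H$ and for $x=z_0$. The other values are defined in turns $j=1,2,\dots$.

At the beginning of turn $j$, the function $\psi_e$ is defined on $D_j\setminus\{z_j\}$. For $b\in\{0,1\}$, consider the padded tables
$$g^b(x)=\begin{cases}\psi_e(x)&\text{if } x\in D_j\setminus\{z_j\}\\ 4e+2b&\text{if } x=z_j\\ 1&\text{otherwise.}\end{cases}$$
Search for $b$ such that $\varphi_e(g^b_{\zeta_j})$ and $\varphi_e(g^b_{\zeta_{j-1}})$ are defined and different. If one is found, put $\psi_e(z_j)=4e+2b$ and begin the next turn.

If all turns for $e$ end, put $\psi_e$ into $C$. If some turn does not end, put its two functions $g^0$ and $g^1$ into $C$.

*Failure on $Z$.* Suppose that $\varphi_e$ learns $C$ consistently on $Z$. If a turn for $e$ did not end, its two functions would lie in $C$, and Lemma 1 would make the search succeed. So all turns end and $\psi_e\in C$. But then $\varphi_e$ changes its hypothesis on $\psi_e$ infinitely often along $Z$, a contradiction.

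*Success on the $\mathcal S_i$.* Let $h$ list all $\psi_d$ and all padded tables. Let $f$ be put into $C$ for the index $e$, and let $B\in\mathcal S$ be nonempty. We apply Lemma 2.

By (K) with $j=-1$, the set $B$ has a point outside of $H$. All $\psi_d$ are defined there, which gives (i).

Condition (ii) is clear for $f=\psi_e$. Otherwise $f$ stems from an unfinished turn $j$. If $B\subseteq D_j$, then $z_j\notin B$, and $\psi_e$ covers $f$ on $B$. If $B\not\subseteq D_j$, then (K) gives a point of $B$ where $\psi_e$ has the value $4e$ and $f$ has the value 1.

Thus $h$ works for $C$ on every ordering admissible for some $\mathcal S_i$. In particular, (a) fails for every $k$. ∎

### 5.3 Benchmarking Test Suites

A recursive construction cannot take uncountably many orderings into account. We therefore defeat a learner at infinitely many points at once. Only afterwards, and non-effectively, do we choose one of these points to suit the given orderings.

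**Diagonalization in lockstep**

A *job* is a pair $p=(F,N)$ of a finite set $F$ of indices and a number $N$. Its *tracks* are the triples $(F,N,i)$ with $0\le i\le N$. We identify the tracks of all jobs with the natural numbers by an effective bijection. An argument $x$ *belongs to* the track $(F,N,i)$ if $x\equiv i \pmod{N+1}$.

For every track $e$, put $\psi_e(x)=4e$ whenever $x$ does not belong to $e$. The remaining values are defined by the job of $e$, simultaneously for all its tracks.

The job maintains a number $m$ and a listing $\sigma$ of $[0,m]$. Initially, $m$ is the largest of its tracks, $\sigma=0,1,\dots,m$, and $\psi_e$ equals $4e$ on $[0,m]$ for each of its tracks $e$. A turn consists of three steps.

1. Search for $c\in F$, $x>m$ and $b\in\{0,1\}$ such that
$$\varphi_c\big((\psi_e)_\sigma\big)\quad\text{and}\quad\varphi_c\big((\psi_e)_\sigma\circ(x,4e+2b)\big)$$
are defined and different. Here $e$ is the track of this job to which $x$ belongs.
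2. Put $\psi_e(x)=4e+2b$. For each track $d$ of the job, give $\psi_d$ the value $4d$ at all arguments below $x$ where it is still undefined.
3. Append $x,m+1,\dots,x-1$ to $\sigma$, and replace $m$ by $x$.

The job is *endless* if all its searches succeed. Otherwise it is *stuck*, with a final value $m_p$ of $m$.

Let $p$ be stuck, and let $z>m_p$ belong to its track $e$. Then $T(p,z)$ denotes the pair of functions that equal $\psi_e$ on $[0,m_p]$, have the value $4e$ or $4e+2$ at $z$, and equal 1 elsewhere. Both are padded tables with tag $e$.

The construction has three properties.

**(L1)** Every $\psi_e$ is defined on $[0,e]$.

**(L2)** If $(F,N)$ is endless, the functions of its tracks are total. Moreover, some $\varphi_c$ with $c\in F$ diverges on one of them along some ordering.

**(L3)** If $p=(F,N)$ is stuck and $z>m_p$, no $\varphi_c$ with $c\in F$ learns $T(p,z)$ consistently on all orderings.

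(L1) holds by the initialization. For (L2), the listings $\sigma$ converge to an ordering, and one of the finitely many pairs $(c,e)$ is found in infinitely many turns. For (L3), Lemma 1 applied to $\sigma$ and $\sigma\circ z$ would otherwise make the last search succeed.

In the following, $\mathrm{next}_X(m)$ is the first member of $X$ that exceeds $m$.

**Proof of $\tau_0\ge\mathrm{cov}^*(\mathcal{ED}_{fin})$**

Let $V$ be the class of all $\psi_e$ from endless jobs. Let $F_N$ be the set of all $c\le N$ such that $\varphi_c$ learns $V$ consistently on all orderings. By (L2), every job $p_N=(F_N,N)$ is stuck. So every ordering $X$ determines a selector
$$u_X(N)=\mathrm{next}_X(m_{p_N}) \bmod (N+1).$$

**Lemma 3.** *For every partial selector $y$ there is a class $C_y\notin CONS^{arb}$ such that $C_y\in NUM^0_{part}[X]$ whenever $u_X$ agrees with $y$ at only finitely many places.*

*Proof.* For $N\in\mathrm{dom}\,y$, let $e_N$ be the track $(F_N,N,y(N))$. Choose $z_N>m_{p_N}$ belonging to $e_N$, and put
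$$C_y=V\cup\bigcup_{N\in \mathrm{dom}\,y}T(p_N,z_N).$$
Suppose that $\varphi_c$ learns $C_y$ consistently on all orderings. Then it learns $V$, so $c\in F_N$ for every $N\ge c$. As $\mathrm{dom}\,y$ is infinite, this contradicts (L3).

Now let $u_X$ agree with $y$ at only finitely many places. Let $h$ list all padded tables and all $\psi_d$, with two finite groups of exceptions:

- the non-total $\psi_d$ with $d<X(0)$;
- the $\psi_{e_N}$ with $u_X(N)=y(N)$.

All omitted functions are non-total, so $h$ lists every member of $C_y$. Let $f\in C_y$, and let $D$ be a nonempty stage of $X$. By (L1), every listed $\psi_d$ is defined at $X(0)\in D$. This gives (i) of Lemma 2.

Condition (ii) is clear for $f\in V$. So let $f\in T(p_N,z_N)$, and let $\psi_{e_N}$ be listed. If $D\subseteq[0,m_{p_N}]$, then $\psi_{e_N}$ covers $f$ on $D$. Otherwise $D$ contains $x=\mathrm{next}_X(m_{p_N})$. Since $u_X(N)\ne y(N)$, this argument does not belong to $e_N$. Hence $\psi_{e_N}(x)=4e_N$, while $x\ne z_N$ gives $f(x)=1$. So $\psi_{e_N}$ contradicts the data.

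By Lemma 2, $h$ works for $C_y$ on $X$. ∎

If $|\mathcal Y|<\mathrm{cov}^*(\mathcal{ED}_{fin})$, some partial selector $y$ agrees only finitely often with each $u_X$ for $X\in\mathcal Y$. The class $C_y$ shows that $\mathcal Y$ is not a 0-test suite. ∎

**Proof of $\tau_1\ge\mathrm{non}(\mathcal M)$**

This time we use the jobs $q_c=(\{c\},0)$. Each has a single track $e(c)$. For an ordering $X$, put
$$v_X(c)=\begin{cases}\mathrm{next}_X(m_{q_c})-m_{q_c}-1&\text{if } q_c \text{ is stuck}\\ 0&\text{otherwise.}\end{cases}$$

Let $|\mathcal Y|<\mathrm{non}(\mathcal M)$. By the Fact, some $y$ agrees only finitely often with each $v_X$ for $X\in\mathcal Y$. For stuck $q_c$, put $z_c=m_{q_c}+1+y(c)$. Let $C$ consist of the functions $\psi_{e(c)}$ for endless $q_c$ and the members of $T(q_c,z_c)$ for stuck $q_c$. By (L2) and (L3), $C\notin CONS^{arb}$.

Fix $X\in\mathcal Y$. The set
$$E=\{c\mid q_c\text{ is stuck, and } e(c)<X(0)\text{ or }\mathrm{next}_X(m_{q_c})=z_c\}$$
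is finite. Let $h'$ list all padded tables and all $\psi_{e(c)}$ with $c\notin E$. Let $h''$ list only the padded tables. The generator starts with $h'$ and moves to $h''$ as soon as the function value 1 is observed.

Every entry of $h'$ is defined at $X(0)$. So condition (i) of Lemma 2 always holds for $h'$.

If $f=\psi_{e(c)}$ for an endless job, the value 1 never occurs. The space $h'$ lists $f$ and is always operable.

If $f\in T(q_c,z_c)$, the value 1 occurs eventually. From then on the space is $h''$, which lists $f$ and has only total entries. Before that moment, all observed arguments lie in $[0,m_{q_c}]\cup\{z_c\}$. For $c\in E$, condition (ii) is vacuous. For $c\notin E$, the argument $z_c$ has not yet appeared, because it is preceded by $\mathrm{next}_X(m_{q_c})$, where $f$ has the value 1. So $\psi_{e(c)}$ covers the data. In both cases, $h'$ is operable.

Hence $C\in NUM^1_{part}[X]$ for all $X\in\mathcal Y$, and $\mathcal Y$ is not a 1-test suite. ∎

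## 6 The Limits of Benchmarking

### 6.1 Unions of States

**Proof of Theorem 1, (b) implies (a)**

For each $i$, let $\mathcal L_i$ learn $C$ consistently on all $\mathcal S_i$-admissible orderings. Let $f\in C$. An $\mathcal S_i$-path $\sigma$ inside a finite set $D$ is *$D$-stable* if $\mathcal L_i(f_{\sigma'})=\mathcal L_i(f_\sigma)$ for all $\mathcal S_i$-paths $\sigma'\sqsupseteq\sigma$ inside $D$.

There are only finitely many paths inside $D$. The learner $\mathcal L_i$ halts on each of them, because paths extend to admissible orderings. So $D$-stability is decidable from the values of $f$ on $D$.

Fix an effective list of all finite sequences. On data with argument set $D$, the new learner proceeds as follows. Whenever a step fails, it returns the table.

1. For each $i$, find the first $D$-stable $\mathcal S_i$-path $\sigma_i$. Put $d_i=\mathcal L_i(f_{\sigma_i})$ and $d=\mathrm{am}(d_1,\dots,d_r)$.
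2. Check that every $x\in D$ occurs, for some $i$, in an $\mathcal S_i$-path inside $D$ that extends $\sigma_i$.
3. Check that $\varphi_d$ covers the data, and output $d$.

If step 2 succeeds, then by stability and consistency every $x\in D$ lies in the domain of some $\varphi_{d_i}$. So the check in step 3 terminates. The new learner is therefore defined and consistent on all data from $C$.

It remains to prove convergence. Call a path *stable* if it is $D$-stable for every finite $D$ that includes it. For each $i$, a stable $\mathcal S_i$-path exists. Otherwise, alternately forcing a change of hypothesis and including a longer interval $[0,n)$ would produce an admissible ordering on which $\mathcal L_i$ diverges. On a stable path, $\mathcal L_i$ outputs a program for $f$, because the path extends to an admissible ordering without repetitions.

Let $D$ run through the stages of a $\mathcal T$-admissible ordering. Each of the finitely many paths listed before the first stable one is eventually not $D$-stable. So eventually every $\sigma_i$ is the first stable $\mathcal S_i$-path, and $d$ is a fixed program for $f$.

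Let $n_i$ be the bound (P2) for $\mathrm{set}(\sigma_i)$ in $\mathcal S_i$, and let $n$ be as in (b). Eventually $D$ includes $[0,n)$ and all $[0,n_i)$. Then every $x\in D$ lies in some $B\in\mathcal S_i$ with $B\subseteq D$. By (P2), there is a state $B'\in\mathcal S_i$ with
$$\mathrm{set}(\sigma_i)\to B'\quad\text{and}\quad x\in B'\subseteq B\cup[0,n_i)\subseteq D.$$
So steps 2 and 3 succeed, and the learner converges to $d$. This completes the proof of Theorem 1. ∎

### 6.2 Non-Meager Sets of Orderings

**Proof of $\tau_*\le\mathrm{non}(\mathcal M)$**

The orderings form a dense $G_\delta$ subset of $\mathbb N^{\mathbb N}$. Hence there is a non-meager set of orderings of size $\mathrm{non}(\mathcal M)$. We show that every non-meager set $\mathcal Y$ of orderings is a $*$-test suite.

Let $C\in CONS[X]$ for all $X\in\mathcal Y$. There are only countably many learners. So one learner $\mathcal L$ succeeds on a non-meager set $\mathcal Y'\subseteq\mathcal Y$.

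Write $[\sigma]$ for the set of infinite extensions of $\sigma$. Let $W$ be the union of all $[\sigma]$ that meet $\mathcal Y'$ in a meager set. Then $\mathcal Y'\cap W$ is meager, so the open set $W$ is not dense. Choose a nonempty $\rho$ with $[\rho]\cap W=\emptyset$. For all $\sigma\sqsupseteq\rho$, the set $\mathcal Y'\cap[\sigma]$ is non-meager and thus nonempty. Consequently, $\mathcal L$ returns a covering hypothesis on $f_\sigma$ for all $f\in C$ and all $\sigma\sqsupseteq\rho$.

Fix $f\in C$. Call $\sigma\sqsupseteq\rho$ *tight* if $\mathcal L(f_{\sigma\circ x})=\mathcal L(f_\sigma)$ for all $x\in\mathbb N$.

A tight sequence exists. For $\sigma\sqsupseteq\rho$, let $\mathcal Y_\sigma$ contain those $X\in\mathcal Y'\cap[\sigma]$ along which $\mathcal L$ keeps its hypothesis on $f$ from $\sigma$ on. These countably many sets cover $\mathcal Y'\cap[\rho]$. So some $\mathcal Y_\sigma$ is dense in some $[\sigma']$ with $\sigma'\sqsupseteq\sigma$. Every $\sigma'\circ x$ is then a prefix of a member of $\mathcal Y_\sigma$, which makes $\sigma'$ tight.

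The new learner uses a fixed effective list of the extensions of $\rho$. On $n$ observations with argument set $D$, it inspects the first $n$ members of this list. It looks for the first $\sigma$ with
$$\mathrm{set}(\sigma)\subseteq D\quad\text{and}\quad\mathcal L(f_{\sigma\circ x})=\mathcal L(f_\sigma)\ \text{ for all }x\in D.$$
If there is one, it outputs $\mathcal L(f_\sigma)$. This hypothesis covers the data, since it covers every $f_{\sigma\circ x}$ with $x\in D$. If there is none, the learner returns the table.

On every ordering, the chosen $\sigma$ is eventually the first tight sequence. Hence $C\in CONS^{arb}$. ∎

### 6.3 A Test Suite for Fixed Spaces

**Proof of $\tau_0\le\mathrm{cov}^*(\mathcal{ED}_{fin})$**

*The suite.* For each $m$, choose $w(m)\ge m$ such that every non-total $\varphi_d$ with $d\le m$ is undefined somewhere in $[0,w(m)]$. No learner will have to compute $w$.

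A *jump* is a pair $(m,x)$ with $m\le x\le w(m)$. An ordering *makes* this jump if $[0,m)\cup\{x\}$ is one of its stages.

Choose $0=a_0<a_1<\dots$ such that $w(m)<a_{n+2}$ whenever $m<a_{n+1}$. Let $J_n$ be the finite nonempty set of jumps $(m,x)$ with $a_n\le m<a_{n+1}$. Choose numbers $N_0<N_1<\dots$ and surjections $\pi_n:[0,N_n]\to J_n$. Let $U$ be a set of selectors that attains the minimum in the definition of $\mathrm{cov}^*(\mathcal{ED}_{fin})$.

For $u\in U$ and $\epsilon\in\{0,1\}$, modify the standard ordering as follows. For every $n\equiv\epsilon\pmod 2$, take $(m,x)=\pi_n(u(N_n))$ and replace the segment $m,\dots,x$ by $x,m,\dots,x-1$. This segment lies in $[a_n,a_{n+2})$, so the modifications do not overlap. The resulting ordering $X_{u,\epsilon}$ makes all the chosen jumps.

Let $\mathcal Y$ consist of all $X_{u,\epsilon}$. Its size is at most that of the infinite set $U$. It has the following property.

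**(J)** For every infinite set $J$ of jumps, some $X\in\mathcal Y$ makes infinitely many jumps from $J$.

Indeed, $J$ meets $J_n$ for infinitely many $n$ of one parity $\epsilon$. For these $n$, choose $y(N_n)$ with $\pi_n(y(N_n))\in J$. Some $u\in U$ agrees with the partial selector $y$ infinitely often, and $X_{u,\epsilon}$ is as required.

*Finitely many spaces suffice.* Let $C\in NUM^0_{part}[X]$ for all $X\in\mathcal Y$. Let $h_0,h_1,\dots$ list all spaces that work for $C$ on some member of $\mathcal Y$. This list need not be effective and may have repetitions. A space *serves* a jump if it works for $C$ on some $X\in\mathcal Y$ that makes the jump.

For some $r$, almost all jumps are served by one of $h_0,\dots,h_r$. Otherwise, choose distinct jumps $j_0,j_1,\dots$ such that $j_r$ is served by none of $h_0,\dots,h_r$. By (J), some $X\in\mathcal Y$ makes infinitely many of them. Some $h_s$ works on $X$, and so it serves some $j_r$ with $r\ge s$. This is a contradiction.

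Fix such an $r$. Fix $m_0$ such that every jump $(m,x)$ with $m\ge m_0$ is served by one of $h_0,\dots,h_r$.

*Certificates of totality.* Let $f\in C$. Consider a tuple $(m,s_0,\dots,s_r)$ and the program $d=\mathrm{am}(h_0(s_0),\dots,h_r(s_r))$. The tuple *certifies* $d$ if

- $m\ge m_0$ and $m\ge d$;
- for every $i\le r$, entry number $s_i$ of $h_i$ covers $f$ on $[0,m)$, and all earlier entries of $h_i$ contradict $f$ on $[0,m)$.

Given the values of $f$ on $[0,m)$, this property is semidecidable.

Every certified program $d$ is total. Clearly, $\varphi_d$ is defined on $[0,m)$. Let $m\le x\le w(m)$. Some $h_i$ with $i\le r$ serves $(m,x)$, and so it is operable on the data of $f$ on $[0,m)\cup\{x\}$. If its entry number $s_i$ were undefined at $x$, this would be the first entry not contradicting these data, yet it would not cover them. So this entry is defined at $x$, and so is $\varphi_d$. Thus $\varphi_d$ is defined on all of $[0,w(m)]$. Since $d\le m$, it is total.

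Moreover, some program for $f$ is certified. Let $s_i$ be the number of the first entry of $h_i$ that contradicts $f$ nowhere. It exists because $f$ is an entry. Along an ordering on which $h_i$ works, this entry is eventually the first one not contradicting the data. So it covers all sufficiently large stages, and hence it equals $f$. For all large $m$, the tuple $(m,s_0,\dots,s_r)$ therefore certifies a program for $f$.

*The learner.* On $n$ observations with argument set $D$, consider all tuples whose components are at most $n$ and which satisfy $[0,m)\subseteq D$. Run the semidecision procedure for $n$ steps on each, and collect the certified programs. They are total, so they can be checked against the data. Output the least one that covers the data. If there is none, return the table.

This learner is consistent. On every ordering, the least certified program for $f$ is eventually collected. Every smaller certified program is total and wrong, so it is eventually contradicted. Hence the learner converges and $C\in CONS^{arb}$. This completes the proof of Theorem 2. ∎

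The last learner outputs only total programs. So the classes that pass this suite even belong to the type $TOTAL$ of [JB 1981].

## 7 The Importance of Ordering Exemplified

**Recursive orderings**

The stages of a recursive ordering $X$ form a protocol. This protocol has the same learning types as $X$, since a learner or generator for $X$ can be run on the shortest prefix of $X$ that lists the current stage. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $X_1,\dots,X_r$ and $Z$ be recursive orderings, and let $k\in\mathbb N\cup\{*\}$. Then $\bigcap_i NUM^k_{part}[X_i]\subseteq CONS[Z]$ exactly if almost every stage of $Z$ is a union of stages of the $X_i$.*

Take two recursive permutations $X$ and $Z$. A finite union of stages of $X$ is a stage of $X$. So the condition says that $X$ and $Z$ agree at almost all positions. If they do not, $CONS[X]$ and $CONS[Z]$ are incomparable.

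In particular, $NUM^0_{part}[X_0]\not\subseteq CONS[Z]$ for every recursive permutation $Z$ that differs from $X_0$ infinitely often, however sparsely. For all other recursive permutations, no separation is possible.

**Blocks**

For a permutation $\pi$ of $[0,b)$, let $X^\pi(qb+j)=qb+\pi(j)$ for $q\in\mathbb N$ and $j<b$. For a nonempty set $P$ of such permutations, put $I(P)=\bigcap_{\pi\in P}CONS[X^\pi]$.

Let $\mathcal A(P)$ consist of all unions of sets $\{\pi(0),\dots,\pi(j-1)\}$ with $\pi\in P$ and $j\le b$. The families $\mathcal A(P)$ are exactly the *antimatroids* on $[0,b)$; see [ES 1988] and [KLS 1991]. These are the union-closed families of subsets of $[0,b)$ that contain the whole set and in which every nonempty member has an element whose removal leaves a member.

**Corollary 2.** *$I(P)\subseteq I(Q)$ exactly if $\mathcal A(Q)\subseteq\mathcal A(P)$. Moreover, the least number of recursive orderings on which consistent learnability implies consistent learnability under all reorderings within consecutive blocks of length $b$ is $b$.*

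*Proof.* For $R\subseteq[0,b)$, the set $[0,qb)\cup(qb+R)$ is a union of stages of the $X^\pi$ with $\pi\in P$ exactly if $R\in\mathcal A(P)$. This gives the first statement.

For the second, apply Theorem 1 to the protocol of all sets $[0,qb)\cup(qb+R)$. The $b$ cyclic shifts generate every $R$, so they suffice. Conversely, let $x$ lie in the block starting at $qb$. If $[0,qb)\cup\{x\}$ is a union of stages of given orderings, then $x$ is the first member outside of $[0,qb)$ of one of them. There are $b$ such points $x$, so $b$ orderings are needed. ∎

For triples, the 63 nonempty sets of permutations yield exactly 22 learning types (Appendix B).

**Early and late observations**

Let $\mathcal E$ consist of the empty set and all sets $[0,n)\cup\{x\}$. Here, one observation at a time may come early. This is a protocol: in (P2), take $n$ with $A\subseteq[0,n)$ and put $B'=B\cup[0,n)$.

Let $\mathcal D_j$ consist of all sets $[0,n)\setminus F$ with $|F|\le j$. Here, $j$ observations at a time may be late. This family satisfies (P1) and is closed under union.

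**Corollary 3.** *It holds $CONS[\mathcal E]=CONS^{arb}$, whereas*
$$CONS=CONS[\mathcal D_0]\supsetneq CONS[\mathcal D_1]\supsetneq CONS[\mathcal D_2]\supsetneq\dots\supsetneq CONS^{arb}.$$

*Proof.* Apply Theorem 1. Every finite set is a union of singletons, and these are states of $\mathcal E$. The sets $[0,n)\cup\{n+j+1\}$ lie in $\mathcal D_{j+1}$, but not in its union-closed subfamily $\mathcal D_j$. ∎

**Countably many orderings and random orderings**

**Corollary 4.** *Some class outside of $CONS^{arb}$ belongs to $NUM^0_{part}[X]$ for every recursive ordering $X$. For every Borel probability measure on the orderings, some class outside of $CONS^{arb}$ belongs to $NUM^0_{part}[X]$ with probability one.*

*Proof.* The first statement holds because $\tau_0$ is uncountable (Appendix A). For the second, let $N$ range over the powers of 2. Choose $y(N)\le N$ such that $u_X(N)=y(N)$ has probability at most $1/(N+1)$. Then apply the Borel–Cantelli lemma and Lemma 3. ∎

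## 8 Summary & Conclusions

### 8.1 Theory

The closest earlier results are the separation of $CONS$ from $CONS^{arb}$ (see [JB 1981] and the survey [ZZ 2008]) and its refinement in [JDA 2018]. Jain and Stephan [JS 2009] draw the same distinction for partial identification. These works compare the standard ordering with the set of all orderings. Akama and Zeugmann [AZ 2008] obtain hierarchies by exempting the most recent data from the consistency demand. Corollary 3 keeps that demand and varies the presentation.

We know of no earlier characterization of the implications between orderings, and of no earlier determination of the size of test suites.

Several tools are borrowed.

- The argument of Lemma 1 goes back to Bārzdiņš [Bar 1974] and Wiehagen [Wie 1976]. It also drives the benchmark of [JDA 2018].
- Stable and tight sequences are variants of the locking sequences of Blum and Blum [BB 1975].
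- Amalgamation is a standard technique; see [CS 1983].
- Topological and measure-theoretic views of data presentations appear in [OSW 1986].

Blum and Blum show that, for learning in the limit, one learner that succeeds on all recursive presentations can be converted into one that succeeds on all presentations. Corollary 4 shows that no such conversion exists for consistent learning if the learner may depend on the ordering.

By Theorem 2 and Appendix A, for every $k$ the statement $\tau_k=\aleph_1$ is independent of ZFC, provided ZFC is consistent. So is the statement $\tau_0=\tau_1$. An earlier independence result in learning theory is [BHM⁺ 2019]. It concerns a statistical problem on an uncountable domain, with learners that need not be computable. Here, learners and target functions are recursive, and set theory enters through the number of orderings.

Some questions remain. Theorem 2 determines the least size of a test suite, but it does not describe all test suites. Each benchmark function takes at most three values, but each benchmark class as a whole uses infinitely many. No claim is made for a fixed finite set of values.

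### 8.2 Practice

Passing a test means here that a suitable learner exists, which no finite experiment can establish. With this reservation, the results show when guarantees can be reused. Consistent learners for the $b$ cyclic shifts can be combined into one learner for every reordering within blocks of length $b$. For unrestricted orderings, separate guarantees for all computable presentations are not enough. Neither is a guarantee with probability one.

## Appendix A: The Two Cardinals

This appendix collects known facts for readers less familiar with set theory.

The ideal $\mathcal{ED}_{fin}$ on $\Delta=\{(n,i)\mid i\le n\}$ is generated by the graphs of selectors. The cardinal $\mathrm{cov}^*(\mathcal{ED}_{fin})$ is usually defined as the least size of a subfamily such that every infinite subset of $\Delta$ has an infinite intersection with one of its members. This agrees with section 4.2. Every member of the ideal is covered by finitely many graphs of selectors, and every infinite subset of $\Delta$ includes the graph of a partial selector.

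Choose values $y(N)\le N$ independently and uniformly at random for the powers $N$ of 2. A given selector agrees with $y$ infinitely often with probability zero. So $\mathrm{cov}^*(\mathcal{ED}_{fin})$ is at least $\mathrm{cov}(\mathcal N)$, the least number of null sets that cover the real line. In particular, it is uncountable.

Both cardinals of Theorem 2 thus lie between $\aleph_1$ and $2^{\aleph_0}$. Under the continuum hypothesis, both equal $\aleph_1$. Under Martin's axiom with $2^{\aleph_0}=\aleph_2$, both equal $\aleph_2$ [BJ 1995].

They may also differ. A family of sets is *$\omega$-hitting* if, given countably many infinite sets, one of its members meets each of them infinitely often. The graphs of all selectors form such a family on $\Delta$. Countable support iterations of Laver forcing preserve $\omega$-hitting families [Dow 1990]. In Laver's model, the $\aleph_1$ selectors of the ground model therefore witness $\mathrm{cov}^*(\mathcal{ED}_{fin})=\aleph_1$, whereas $\mathrm{non}(\mathcal M)=\aleph_2$ [BJ 1995].

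## Appendix B: On Reorderings of Triples

An antimatroid on three points is determined by its singletons and its pairs. It needs at least one pair. Every pair must contain one of its singletons, and the union of any two of its singletons must be one of its pairs.

With three singletons, all pairs are forced, which gives one antimatroid. With two singletons, one pair is forced and the other two are optional, which gives $3\cdot4=12$. With one singleton, any nonempty choice among the two pairs containing it is possible, which gives $3\cdot3=9$. The total is 22.
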